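# Gradient signs suffice for the accelerated rate on least-squares problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sending only the sign of each gradient entry is the simplest way to compress a gradient. Its guarantees are weak: in dimension $n$ and at condition number $\kappa$, gradient descent with the ternary quantizer is only guaranteed to converge in $\mathcal O(n\kappa\log(1/\varepsilon))$ messages. This paper shows that the same messages support a much faster method. For every strongly convex quadratic, a randomized master reaches accuracy $\varepsilon$ after $\sqrt\kappa\,[(n\kappa)^{o(1)}+\mathrm{polylog}(n\kappa)\log(1/\varepsilon)]$ messages. The polynomial dependence on the dimension disappears, and the exponent of $\kappa$ is optimal even among methods that receive exact gradients. The quantizer remains deterministic and memoryless. The result covers all sign-preserving quantizers with bounded relative error. It extends to losses with Lipschitz Hessian after an initial phase whose length does not depend on $\varepsilon$.**

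## I. INTRODUCTION

The cost of a compressed gradient method is the size of a message times the number of messages. Khirirat, Johansson and Alistarh [1] bounded the second factor for a class of quantizers described by two constants $\alpha$ and $\beta$. Their main theorem gives $\mathcal O((\beta/\alpha^2)\kappa\log(1/\varepsilon))$ iterations for smooth, strongly convex losses. For the ternary quantizer, which sends the signs and the norm of the gradient, $\beta/\alpha^2=n$. This quantizer also performed worst in their least-squares experiments.

Later analyses of compressed gradient descent [2], [3] and of sign descent [4], [5], [6] refine the constants and the geometry, but their worst-case order for these messages remains $n\kappa$. The sign-based bisection studied in [7] needs a diagonal dominance condition. The ternary quantizer can also be rescaled to an oracle with relative error $a=\sqrt{1-1/n}$. The accelerated bound for such oracles in [8] contains the term $a^2\kappa/(1-a)$, which is again of order $n\kappa$. Moreover, Vasin and Gasnikov [9] show that under worst-case relative error $a$, linear-span methods cannot beat the exponent $\pi/(2\pi-2\arcsin a)$ of $\kappa$, even on quadratics. This exponent tends to one as $a\to1$. Acceleration is known when the oracle is changed, for instance to an unbiased random quantizer [10] or to one with error memory [11].

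In this paper, we keep the oracle of [1] and change only the master. For quadratic losses we reduce $n\kappa$, the best published bound we know for this oracle, to $\sqrt\kappa\,(n\kappa)^{o(1)}$. For losses with Lipschitz Hessian we obtain the same improvement in the coefficient of $\log(1/\varepsilon)$. These results assume more than [1], and we make no claim for other losses or for sparsifiers.

Several ingredients are borrowed. Dithering is classical [13] and is used to recover magnitudes in one-bit sensing [14]. Nesterov's method [19] is known to tolerate unbiased relative noise [10], and we combine it with iterative refinement [20]. Training a solver on random problems with known solution comes from adaptive multigrid [15], and rescaling by estimated row norms comes from matrix-free equilibration [16]. Good diagonal scalings are computed from exact matrix products in [17] and from exact gradients in [18]. Our contributions are a bound on the correlation between rounding errors, and a way of learning a scaling from products that are both rounded and multiplied by unknown row factors.

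### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_W^2=x^TWx$, and $\preceq$ for the semidefinite order. Row $i$ of $H$ is $H_i$, and $\mathrm{Diag}(Z)$ is the diagonal part of $Z$. For a random vector, $\mathcal S(z)=\mathbb E[zz^T]$. The uniform and Gaussian laws are $\mathcal U$ and $\mathcal N$. The letter $C$ denotes absolute constants, and $\tilde{\mathcal O}$ hides powers of the logarithm $\ell$ defined in (3).

## II. PROBLEM FORMULATION

We minimize a differentiable loss $f:\mathbb R^n\to\mathbb R$, with minimizer $x^\star$ and optimal value $f^\star$.

*Assumption 1:* $\nabla f$ is $L$-Lipschitz continuous.

*Assumption 2:* $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

*Assumption 3:* $f$ is twice differentiable at $x^\star$, and for all $x$,
$$\|\nabla f(x)-\nabla^2f(x^\star)(x-x^\star)\|\le L_2\|x-x^\star\|^2 .$$

Assumption 3 holds whenever the Hessian is Lipschitz. Quadratic losses are the case $L_2=0$. We put $H=\nabla^2f(x^\star)/L$, so that $\kappa^{-1}I\preceq H\preceq I$.

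The master chooses a point $x$ and receives the *message* $Q(\nabla f(x))$. It knows the constants of the loss and of the quantizer, but it does not know $H$ and sees no function values. As in [1], only traffic from the oracle to the master is counted. We write $\varepsilon_0=f(x_0)-f^\star$.

## III. SIGN-PRESERVING COMPRESSION

*Definition 1 ([1]):* $Q$ is a *bounded relative error quantizer (BREQ)* with constants $\alpha,\beta>0$ if $\langle Q(v),v\rangle\ge\alpha\|v\|^2$ and $\|Q(v)\|^2\le\beta\|v\|^2$ for all $v$.

Theorem 1 of [1] states that, under Assumptions 1 and 2, the iteration
$$x_{k+1}=x_k-\frac{\alpha}{\beta L}Q(\nabla f(x_k))\tag{1}$$
satisfies
$$f(x_k)-f^\star\le\Big(1-\frac{\alpha^2}{2\beta\kappa}\Big)^k\varepsilon_0.\tag{2}$$

*Definition 2:* $Q$ is *sign-preserving* if $\mathrm{sgn}(Q(v))=\mathrm{sgn}(v)$ for all $v$.

The ternary quantizer $Q_T(v)=\|v\|\,\mathrm{sgn}(v)$ is a sign-preserving BREQ with $\alpha=1$ and $\beta=n$. Set
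$$\ell=\lceil\log_2(4n\kappa\beta/\alpha^2)\rceil,\qquad\Lambda=2^\ell.\tag{3}$$
Apart from signs, we use only the radius $R(x)=\|Q(\nabla f(x))\|/(\alpha\mu)$. Since $\alpha\|v\|\le\|Q(v)\|\le\sqrt\beta\|v\|$,
$$\|x-x^\star\|\le R(x)\le\Lambda\|x-x^\star\|.\tag{4}$$
The method stops if $R(x)=0$. In the rest of this section $f$ is quadratic. The proofs are in Appendix I.

### A. Calibration

A sign has no magnitude, so the master first finds a unit of measurement for each coordinate.

*Lemma 1:* There are $m=\mathcal O(\ell)$ and $1\le\sigma=\mathcal O(\sqrt\ell)$ such that, with $\mathcal O(m^2)$ messages and probability at least $0.99$, the master finds vectors $u_1,\dots,u_m$ and indices $a(1),\dots,a(n)$ satisfying $\|u_a\|\le\kappa\sigma\sqrt n$ and
$$\tfrac12\|H_i\|\le d_i:=(Hu_{a(i)})_i\le\sigma\|H_i\|\quad\text{for all } i.$$

We condition on this event and put $D=\mathrm{diag}(d_i)$ and $M=D^{-1}H$. Then $1/\sigma\le\|M_i\|\le2$ and $1/(2\kappa)\le d_i\le\sigma$. The master does not learn $D$.

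### B. Matrix products from signs

Let $\eta=\Lambda^{-c_4}$, where the constant $c_4$ is fixed in Appendix II.

*Lemma 2:* Given $x\in\mathbb R^n$ and an integer $N\ge1$, the master can compute $\mathrm{Mult}_N(x)=Mx+e$ with $\tilde{\mathcal O}(N)$ expected messages. With $s_i=\max\{|(Mx)_i|,\eta\|x\|\}$,

(a) $\mathbb Ee=0$ and $|e_i|\le s_i/N$ for all $i$;

(b) if $N\ge2\sigma\sqrt{\ell\kappa}$, then $\mathcal S(e)\preceq2\kappa N^{-2}\,\mathrm{diag}(s_i^2)$.

Part (a) alone would give (b) with $n$ in place of $2\kappa$. The gain comes from the fact that a matrix with condition number $\kappa$ cannot have many nearly parallel rows.

## IV. CONVERGENCE ANALYSIS

Lemma 2 does not yet give the accelerated rate, because the unknown factors $d_i$ can worsen the conditioning. The master therefore learns a correction. Call a positive diagonal matrix $W$ *available* if the master knows $W^{-1}D$. Products with $W^{-1}H=(W^{-1}D)M$ then follow from Lemma 2.

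*Lemma 3:* Let $f$ be quadratic. With $\sqrt\kappa\,2^{\mathcal O(\sqrt\ell)}$ expected messages and probability at least $0.99$, the master finds an available $W$ with
$$\tau^{-1}W\preceq H\preceq W,\qquad\tau=\mathcal O(\kappa\ell^2).$$

*Proof:* See Appendix II. ∎

The method starts with a *setup* consisting of Lemmas 1 and 3. Each iteration then reads $W^{-1}H(x_k-x^\star)$ to constant relative accuracy, and computes a correction to $x_k$ by Nesterov's method with the products of Lemma 2. The update is (12) below.

*Theorem 1:* Let $f$ be a quadratic satisfying Assumptions 1 and 2, and let $Q$ be a sign-preserving BREQ. For every $\varepsilon\in(0,\varepsilon_0)$, with probability at least $0.9$ the method reaches $f(x_k)-f^\star\le\varepsilon$ within
$$T^\star=\sqrt\kappa\,\Big(2^{C\sqrt\ell}+\ell^C\log\frac{\varepsilon_0}{\varepsilon}\Big)$$
messages.

*Proof:* See Appendix II. ∎

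Compared with (2), $\kappa$ is replaced by $\sqrt\kappa$, and the penalty $\beta/\alpha^2$ enters only through $\ell$. The exponent $1/2$ cannot be lowered. Simchowitz [12] proves that, in sufficiently high dimension, every randomized method with exact gradients needs $\Omega(\sqrt\kappa)$ queries on some quadratics to reduce $\|x-x^\star\|$ by a fixed constant factor.

The guarantee extends beyond quadratics.

*Theorem 2:* Let $f$ satisfy Assumptions 1–3, and let $Q$ be a sign-preserving BREQ. There is a number
$$T_0=\mathcal O\Big(\frac{\beta\kappa}{\alpha^2}\Big(\ell+\log\Big(1+\frac{L_2\|x_0-x^\star\|}{L}\Big)\Big)\Big),$$
computable by the master, with the following property. If the method is started after $T_0$ steps of (1), then for every $\varepsilon\in(0,\varepsilon_0)$ it reaches accuracy $\varepsilon$ within $T_0+T^\star$ messages with probability at least $0.9$.

*Proof:* See Appendix II. ∎

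*Corollary 1:* Consider a strongly convex least-squares problem and the ternary quantizer, with $2n+b$ bits per message as in [1]. With probability at least $0.9$, accuracy $\varepsilon$ is reached after
$$B^\star=(2n+b)\sqrt\kappa\,\Big((n\kappa)^{o(1)}+\mathrm{polylog}(n\kappa)\log\frac{\varepsilon_0}{\varepsilon}\Big)$$
bits.

*Proof:* Apply Theorem 1 with $\beta/\alpha^2=n$. ∎

| Method | Message | Number of messages | Bits |
|---|---|---|---|
| Compressed gradient descent [1] | ternary | $n\kappa$ | $(2n+b)n\kappa$ |
| Relative-error acceleration [8] | ternary | $n\kappa$ | $(2n+b)n\kappa$ |
| Theorem 1 | ternary | $\sqrt\kappa$ | $(2n+b)\sqrt\kappa$ |
| Nesterov's method [19] | uncompressed | $\sqrt\kappa$ | $nb\sqrt\kappa$ |

TABLE I. Complexity on quadratics, omitting factors $\log(\varepsilon_0/\varepsilon)$ and $(n\kappa)^{o(1)}$.

## V. CONCLUSIONS

On quadratic losses, gradient signs support the accelerated rate up to a subpolynomial factor. Under a Lipschitz Hessian, they support it after an initial phase. The method is randomized, its constants are large, and we have not tested it numerically.

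Open problems include making the setup overhead polylogarithmic, removing the randomization, and finding the optimal complexity of the greedy and dynamic quantizers of [1] on quadratics.

## APPENDIX I
## DERIVATION OF THE MATRIX PRODUCTS

Let $\bar x$ be the current iterate. To *probe* $v$ is to query $\bar x+2mR(\bar x)v$. The reply reveals $\mathrm{sgn}(H(v+o))$, where $o=(\bar x-x^\star)/(2mR(\bar x))$ has norm at most $1/(2m)$.

### Proof of Lemma 1

Draw $u_1,\dots,u_m$ independently from $\mathcal N(0,I)$. Each $(Hu_a)_i/\|H_i\|$ is standard normal. For suitable $m$ and $\sigma$, a union bound shows that with probability at least $0.99$,
$$\max_a(Hu_a)_i\ge\|H_i\|\quad\text{and}\quad\max_a|(Hu_a)_i|\le\sigma\|H_i\|\quad\text{for all }i.$$
The second inequality gives $\|u_a\|\le\kappa\sigma\sqrt n$.

Probe all differences $u_a-u_{a'}$ with $a\ne a'$. This compares $(Hu_a)_i$ with $(Hu_{a'})_i$ up to an error $\|H_i\|/(2m)$. Scan $a=1,\dots,m$, keep the apparent maximum, and call it $a(i)$. The total loss is at most $\|H_i\|/2$. ∎

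### Proof of Lemma 2

*Rounding.* Draw $U\sim\mathcal U(0,1)$ and probe $v-(j+U)u_a$ for all $a$ and $j=0,\pm1,\dots$. For $a=a(i)$, entry $i$ of the reply is the sign of $(M(v+o))_i-j-U$. Once this sign has changed, the master knows
$$\mathrm{rd}(v)_i=\lfloor(M(v+o))_i-U\rfloor+U+\tfrac12 .$$
Its error is $\psi((M(v+o))_i-U)$, where $\psi(t)=\lfloor t\rfloor+\frac12-t$. This error has mean zero and magnitude at most $1/2$.

A *reading at spacing $h$* draws $\xi\sim\mathcal N(0,I)$ and returns
$$y=h\,[\mathrm{rd}(x/h+N\xi)-\mathrm{rd}(N\xi)].$$
The shift $o$ cancels, so $\mathbb Ey=Mx$ and $|y_i-(Mx)_i|\le h$. We only read coordinates with $|(Mx)_i|\le6Nh$. Since $\mathbb E\|M\xi\|_\infty=\mathcal O(\sqrt\ell)$, a reading takes $\tilde{\mathcal O}(N)$ expected messages.

*Correlations.* Consider either rounding in a reading, with errors $\psi_i$. Use $\psi(t)=\sum_{k\ge1}\sin(2\pi kt)/(\pi k)$ in $L^2$, and average first over $U$ and then over $\xi$. This gives
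$$|\mathbb E\psi_i\psi_j|\le\sum_{k\ge1}\frac{e^{-2\pi^2k^2N^2\|M_i-M_j\|^2}}{2\pi^2k^2}\le\frac1{12}e^{-2\pi^2N^2\|M_i-M_j\|^2}.$$

Let $N\ge2\sigma\sqrt{\ell\kappa}$ and fix $i$. Call $j\ne i$ a neighbor if $\|M_i-M_j\|\le\sqrt\ell/N$. Since $H$ is symmetric, $M_i-M_j$ is $H$ times a vector whose $j$th entry is $-1/d_j$. Hence $\|M_i-M_j\|\ge1/(\kappa d_j)$, and each neighbor has $d_j\ge N/(\kappa\sqrt\ell)$. With $u=M_i/\|M_i\|$, each neighbor therefore satisfies
$$(Hu)_j=d_j\langle M_j,u\rangle\ge d_j\Big(\frac1\sigma-\frac{\sqrt\ell}N\Big)\ge\frac{N}{2\sigma\kappa\sqrt\ell}\ge\frac1{\sqrt\kappa}.$$
As $\|Hu\|\le1$, there are at most $\kappa$ neighbors. Thus
$$\sum_j|\mathbb E\psi_i\psi_j|\le\tfrac1{12}(1+\kappa+ne^{-2\pi^2\ell})\le\kappa/4 .$$
By Gershgorin's theorem, $\mathcal S(\psi)\preceq(\kappa/4)I$, and so $\mathcal S(y-Mx)\preceq\kappa h^2I$.

*Choice of spacing.* Assume $x\ne0$. Start with $h=2\|x\|/N$ and all coordinates active. Read the active coordinates, and assign spacing $h$ to those with $|y_i|>(N+1)h$, which then become inactive. Halve $h$ and repeat. Once $h\le\eta\|x\|/N$, assign $h$ to all remaining coordinates.

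There are $\mathcal O(\ell)$ levels. Active coordinates always satisfy $|(Mx)_i|\le6Nh$, and coordinate $i$ is assigned a spacing at most $s_i/N$.

Finally, take one fresh reading at each spacing, and output it on the coordinates assigned to that spacing. Given the assignment, these readings are independent and unbiased, so their covariance is block diagonal. Both claims follow. ∎

## APPENDIX II
## PROOFS OF MAIN RESULTS

Put $c_0=1800$, $G=16c_0$ and $\theta_0=(3c_0)^{-1/2}$. Choose sufficiently large absolute constants $c_1,c_2,c_3,c_4$, in this order, and set
$$\tau=c_1\kappa\ell^2,\qquad\delta=\frac{2^{-\sqrt\ell}}{c_2\ell},\qquad q=\min\{k:\delta^k\le\Lambda^{-c_3}\},\qquad\eta=\Lambda^{-c_4}.$$
Then $q=\mathcal O(\sqrt\ell)$. A *fine product* is $\mathrm{Mult}_N$ with $N=\lceil2\sigma\sqrt{\ell\kappa}/\delta\rceil$. By Lemma 2(b), it has $\mathcal S(e)\preceq\delta^2\mathrm{diag}(s_i^2)$. Every call of every routine uses fresh randomness.

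A *$\theta$-sampler for $\Sigma$* is a routine whose output can be written as $z=z'+z''$, with $z'\sim\mathcal N(0,\Sigma)$ and $\mathcal S(z'')\preceq\theta^2\Sigma$. The two parts may be dependent. For $\theta\le1$ we have $\mathcal S(z)\preceq4\Sigma$. We often use $\mathcal S(u+v)\preceq2\mathcal S(u)+2\mathcal S(v)$. We also use Minkowski's inequality in the following form: $\mathcal S(u)\preceq a^2\Sigma$ and $\mathcal S(v)\preceq b^2\Sigma$ imply $\mathcal S(u+v)\preceq(a+b)^2\Sigma$.

### Lemma 4

This lemma converts a bound on a product into a bound on its last factor.

*Lemma 4:* If $T_1\succeq\dots\succeq T_J\succ0$ are self-adjoint for some inner product, then $\|T_J\cdots T_1\|\ge\|T_J\|^J$ in the induced norm.

*Proof:* Let $\lambda=\|T_J\|$, and suppose $\langle u,T_tu\rangle\ge\lambda\|u\|^2$. The sequence $\langle u,T_t^ku\rangle$ is log-convex in $k$. Hence $u'=T_tu$ satisfies $\|u'\|\ge\lambda\|u\|$ and $\langle u',T_tu'\rangle\ge\lambda\|u'\|^2$. The latter inequality also holds for $T_{t-1}$. Starting from a top eigenvector of $T_J$, we obtain $\|T_1\cdots T_J\|\ge\lambda^J$. Now take adjoints. ∎

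### Lemma 5

*Lemma 5:* Let $z=z'+z''$ with $z'\sim\mathcal N(0,\Sigma)$ and $\Omega=\mathcal S(z'')$. Let $v_i$ be $100$ times the median of $z_i^2$ over $\mathcal O(\ell)$ independent samples. Except with probability $\Lambda^{-C}$, for any prescribed $C$,
$$2\Sigma_{ii}-c_0\Omega_{ii}\le v_i\le c_0(\Sigma_{ii}+\Omega_{ii})\quad\text{for all }i.$$
In particular, $\Omega_{ii}\le\Sigma_{ii}/c_0$ implies $\Sigma_{ii}\le v_i\le2c_0\Sigma_{ii}$.

*Proof:* Each of the inequalities
$$\tfrac15\sqrt{\Sigma_{ii}}-3\sqrt{\Omega_{ii}}\le|z_i|\le3\sqrt{\Sigma_{ii}}+3\sqrt{\Omega_{ii}}$$
fails with probability below $1/3$, by the Gaussian density bound and Markov's inequality. By Hoeffding's inequality and a union bound, the medians satisfy both. Rearranging and squaring gives the claim. ∎

The setup uses Lemma 5 only $\mathcal O(\ell^2)$ times. All these uses succeed with probability at least $0.99$, and we assume below that they do.

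### Lemma 6

This lemma finds a diagonal upper bound on $H$ that is small on average for prescribed weights.

*Lemma 6:* Given $v_i\ge1$ with $\sum_iv_i\le4c_0n$, the master can use $\tilde{\mathcal O}(1)$ fine products to find an available $W\succeq H$ with $\sum_iW_{ii}v_i\le C\ell n$.

*Proof:* Let $V=\mathrm{diag}(v_i)$, $\Sigma_0=V$ and $W_0=0$. For $t=1,\dots,\ell$ we construct $W_t$, $B_t=W_t^{-1}H$ and
$$\Sigma_t=B_t\Sigma_{t-1}B_t^T+V.$$
We maintain $\mathrm{Diag}(\Sigma_t)\preceq2V$ and a $3t\delta$-sampler for $\Sigma_t$.

Let $z$ come from the sampler for $\Sigma_{t-1}$, and let $y=Mz+e$ be a fine product. Put $b_i=(M\Sigma_{t-1}M^T)_{ii}$. Since $\Sigma_{t-1}\succeq I$, we have $b_i\ge\sigma^{-2}\ge\eta^2\,\mathrm{tr}\,\Sigma_{t-1}$. Thus $\mathbb Es_i^2\le8b_i$ and $\mathcal S(e)\preceq9\delta^2\mathrm{diag}(b_i)$.

It follows that $\mathbb E(y-Mz')_i^2\le(3t\delta)^2b_i\le b_i/c_0$. Lemma 5 therefore gives numbers $\hat b_i\in[b_i,2c_0b_i]$. Define the available matrix
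$$(W_t)_{ii}=\max\Big\{(W_{t-1})_{ii},\ d_i\sqrt{\hat b_i/v_i}\Big\}.$$
Then $\mathrm{Diag}(B_t\Sigma_{t-1}B_t^T)\preceq V$ and $\mathcal S(W_t^{-1}De)\preceq9\delta^2V$. Adding an independent $\mathcal N(0,V)$ vector to $W_t^{-1}Dy$ gives a $3t\delta$-sampler for $\Sigma_t$. This completes the induction.

By the Cauchy–Schwarz inequality and $H\preceq I$,
$$\sum_i(W_\ell)_{ii}v_i\le\sum_{t=1}^\ell\sqrt{\mathrm{tr}V}\sqrt{2c_0\,\mathrm{tr}(H\Sigma_{t-1}H)}\le2\sqrt{c_0}\,\ell\,\mathrm{tr}V .$$

Let $\Pi=B_\ell\cdots B_1$. From $\Pi\Pi^T\preceq\Sigma_\ell$ we get $\|\Pi\|^2\le8c_0n$, and hence $\|\Pi\|_H^2\le8c_0n\kappa\le2c_0\Lambda$. In the inner product $x^THy$, the $B_t$ are self-adjoint and nonincreasing, because their quadratic forms are $HW_t^{-1}H$. Lemma 4 gives $\|B_\ell\|_H\le(2c_0\Lambda)^{1/(2\ell)}\le11$. Take $W=11W_\ell$. ∎

### Scaled coordinates

In Lemmas 7–9, $W\succeq H$ is available, $\hat\tau\in\{\tau,10\tau\}$, and
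$$A=I+\hat\tau W^{-1}H,\qquad P=I-A^{-1}.$$
We write all vectors in the coordinates $W^{1/2}x$. There $A$ is symmetric with spectrum in $[1,1+\hat\tau]$, and $0\preceq P\preceq I$. The master need not know this change of variables, because it commutes with linear combinations and with the coordinatewise estimates of Lemma 5.

The master evaluates $Ax$ as $x+\hat\tau W^{-1}D\,\mathrm{Mult}_N(x)$ in the original coordinates. Since $W_{ii}\ge1/\kappa$ and $d_i\le\sigma$, the scaled error obeys Lemma 2 with
$$s_i^2\le(PAx)_i^2+\eta_1^2\|Ax\|^2,\qquad\eta_1=10\tau\sigma\kappa\eta.\tag{5}$$
Our choice of $c_4$ ensures $n\eta_1^2\le1$ and $4\eta_1^2\le\delta^q$. In particular, $\|s\|^2\le2\|Ax\|^2$.

### Lemma 7

*Lemma 7:* Given $z$ and $\gamma\in[\delta,1/10]$, the master can compute $x$ with $\mathbb E\|Ax-z\|^2\le\gamma^2\|z\|^2$ using $\tilde{\mathcal O}(\sqrt\kappa/\gamma)$ expected messages.

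*Proof:* Let $\bar A=A/(1+\hat\tau)$, $\lambda_0=1/(2+2\hat\tau)$ and $\nu=(1-\sqrt{\lambda_0})/(1+\sqrt{\lambda_0})$. From $x_0=x_{-1}=0$, run $T$ steps of
$$y_k=x_k+\nu(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\frac{Ay_k+e_k-z}{1+\hat\tau},$$
where $e_k$ is the error of a product with parameter $N$. The residuals $r_k=Ax_k-z$ satisfy
$$r_{k+1}=(I-\bar A)\big((1+\nu)r_k-\nu r_{k-1}\big)-\bar Ae_k .$$

For an eigenvalue $\lambda\in[2\lambda_0,1]$ of $\bar A$, the characteristic roots are $\varrho e^{\pm\mathrm i\phi}$, where
$$\varrho^2=\nu(1-\lambda),\qquad\sin^2\phi=\frac{\lambda-\lambda_0}{1-\lambda_0}\ge\frac\lambda2 .$$
The response to the initial condition is $\varrho^k(\cos k\phi+c\sin k\phi)$ with $c=(\cos\phi-\varrho)/\sin\phi$. Here $c^2=(1-\lambda)\lambda_0/(\lambda-\lambda_0)\le1$, so the square of this response is at most $2\nu^k$. The response to an error made $j+1$ steps earlier is $-\lambda\varrho^j\sin((j+1)\phi)/\sin\phi$. Its square is at most $2\lambda(1-\lambda)^j\le2/(j+1)$.

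The $e_k$ are martingale differences with $\|e_k\|^2\le2\|Ay_k\|^2/N^2$. Hence, for $k\le T$,
$$\mathbb E\|r_k\|^2\le2\nu^k\|z\|^2+\frac{4(1+\ln T)}{N^2}\max_{j<k}\mathbb E\|Ay_j\|^2 .$$
Take the smallest $T$ with $2\nu^T\le\gamma^2/2$ and the smallest $N$ with $N^2\ge392(1+\ln T)/\gamma^2$. Since $Ay_k=z+(1+\nu)r_k-\nu r_{k-1}$, induction gives $\mathbb E\|r_k\|^2\le4\|z\|^2$ and $\mathbb E\|Ay_k\|^2\le49\|z\|^2$. The case $k=T$ proves the claim. ∎

### Lemma 8

An error that is small in norm can still cancel a single slow direction of $H$. The next lemma controls the residual in every direction. For $Z\succeq0$, define
$$\mathcal D(Z)=\mathrm{Diag}(PZP),\qquad\mathcal F(Z)=\sum_{j\ge0}(2G)^{-j}\mathcal D^{j+1}(Z).$$
The map $\mathcal D$ is linear and monotone, does not increase the trace, and has $\mathcal D(I)\preceq I$.

Let $\mathrm{Solve}_0$ be the routine of Lemma 7 with $\gamma=\delta$. Define $\mathrm{Solve}_{k+1}(z)$ as follows: compute $x=\mathrm{Solve}_k(z)$, evaluate $Ax+e$ by a fine product, and return $x+\mathrm{Solve}_k(z-Ax-e)$. One call of $\mathrm{Solve}_q$ takes $\tilde{\mathcal O}(2^q\sqrt\kappa/\delta)=\sqrt\kappa\,2^{\mathcal O(\sqrt\ell)}$ expected messages.

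*Lemma 8:* If $z$ is random with $\mathcal S(z)\preceq Z$, then $\rho=A\,\mathrm{Solve}_q(z)-z$ satisfies
$$\mathcal S(\rho)\preceq8\delta^2\mathcal F(Z)+\delta^q(\mathrm{tr}Z)I .$$

*Proof:* Call a diagonal $Y\succeq0$ *closed* if $\mathcal D(Y)\preceq2GY$. We prove the following for $k\le q$. For every random $z$, with $\zeta=\mathbb E\|z\|^2$, and every closed $Y\succeq\mathcal D(\mathcal S(z))$, the residual of $\mathrm{Solve}_k(z)$ satisfies
$$\mathbb E\|\rho\|^2\le32\delta^2\zeta,\qquad\mathcal S(\rho)\preceq8\delta^2Y+\delta^k\zeta I.\tag{6}$$
The lemma is the case $k=q$, $Y=\mathcal F(Z)$. The case $k=0$ follows from Lemma 7.

Assume (6) for some $k<q$ and put $\omega=\delta^k\zeta$. The first call gives $Ax=z+\rho$ with $\mathbb E\|Ax\|^2\le4\zeta$. By (5),
$$\mathbb E\|e\|^2\le8\delta^2\zeta,\qquad\mathcal S(e)\preceq\delta^2\big(2Y+32G\delta^2Y+3\omega I\big)\preceq3\delta^2(Y+\omega I).$$
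The input of the second call is $r=-\rho-e$. It satisfies
$$\mathbb E\|r\|^2\le80\delta^2\zeta,\qquad\mathcal S(r)\preceq22\delta^2Y+3\omega I .$$
So $\mathcal D(\mathcal S(r))$ is bounded by the closed matrix $44G\delta^2Y+3\omega I$. By (6), the residual $\rho'$ of the second call satisfies
$$\mathbb E\|\rho'\|^2\le2560\delta^4\zeta,\qquad\mathcal S(\rho')\preceq352G\delta^4Y+104\delta^2\omega I .$$
The residual of $\mathrm{Solve}_{k+1}(z)$ is $\rho'-e$. Its mean squared norm is at most $(16+5120\delta^2)\delta^2\zeta$, and
$$\mathcal S(\rho'-e)\preceq(6+704G\delta^2)\delta^2Y+214\delta^2\omega I .$$
For large $c_2$, this gives (6) for $k+1$. ∎

### Lemma 9

This lemma adds enough Gaussian noise to dominate the residual, while at most doubling the trace.

*Lemma 9:* Suppose the master has a $\theta$-sampler for $\Sigma$, where $\theta\le\theta_0$, $\Sigma\succeq I/\kappa$ and $\mathrm{tr}\,\Sigma\le\tau n$. With $\tilde{\mathcal O}(1)$ samples and calls of $\mathrm{Solve}_q$, it can find a diagonal $X\succeq0$ with $\mathrm{tr}X\le\mathrm{tr}\,\Sigma$ and the following property. Adding independent $\mathcal N(0,X)$ noise to a sample and applying $\mathrm{Solve}_q$ is a $(\theta+\sqrt{33G}\,\delta)$-sampler for $A^{-1}(\Sigma+X)A^{-1}$.

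*Proof:* Let $z$ come from a $\theta$-sampler for some $Z$. By Lemma 8, its residual satisfies
$$\mathcal S(\rho)\preceq32\delta^2\mathcal F(Z)+4\delta^q(\mathrm{tr}Z)I.\tag{7}$$
We have $z-\mathrm{Solve}_q(z)=Pz'+(Pz''+P\rho-\rho)$. The second moment $\Omega$ of the bracket satisfies
$$\mathrm{Diag}(\Omega)\preceq3\theta^2\mathcal D(Z)+96(2G+1)\delta^2\mathcal F(Z)+24\delta^q(\mathrm{tr}Z)I .$$
In particular, $\mathrm{tr}\,\Omega\le\mathrm{tr}Z$. Lemma 5 thus yields a diagonal $\hat Z\succeq0$ with
$$\mathrm{tr}\hat Z\le2c_0\,\mathrm{tr}Z,\qquad\mathcal D(Z)\preceq\hat Z+\tfrac18\mathcal F(Z)+24c_0\delta^q(\mathrm{tr}Z)I.\tag{8}$$

Set $Z_0=\Sigma$ and $Z_{j+1}=(4/G)\hat Z_j$ for $j<p=\lceil c_3\ell\rceil$. For $j\ge1$, $Z_j$ is a computed diagonal covariance and can be sampled exactly. By (8), $\mathrm{tr}Z_j\le2^{-j}\,\mathrm{tr}\,\Sigma$.

Let $X=\sum_{j=1}^pZ_j$ and $\Sigma^+=\Sigma+X$. Sum (8) over $j<p$ and add $\mathcal D(Z_p)\preceq(\mathrm{tr}Z_p)I$. This gives
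$$\mathcal D(\Sigma^+)\preceq\tfrac G4X+\tfrac18\mathcal F(\Sigma^+)+\omega I,\qquad\omega=(48c_0\delta^q+2^{-p})\,\mathrm{tr}\,\Sigma.\tag{9}$$
For large $c_3$, we have $\omega I\preceq\delta^2\Sigma$.

Let $\mathcal G=\sum_{j\ge0}G^{-j}\mathcal D^j$ and $Y=\mathcal G\mathcal D(\Sigma^+)$. Then $\mathcal F(\Sigma^+)\preceq Y$ and $\mathcal D(Y)\preceq GY$. Moreover,
$$\mathcal G(X)\preceq X+Y/G,\qquad\mathcal G\mathcal F(\Sigma^+)=\sum_{j\ge0}(2G)^{-j}\mathcal D^j(Y)\preceq2Y,\qquad\mathcal G(I)\preceq2I .$$
Applying $\mathcal G$ to (9) gives $Y\preceq\frac G4X+\frac12Y+2\omega I$. Therefore
$$\mathcal F(\Sigma^+)\preceq Y\preceq\tfrac G2X+4\omega I\preceq G\Sigma^+ .$$

Adding $\mathcal N(0,X)$ noise to the given sampler yields a $\theta$-sampler $z$ for $\Sigma^+$. By (7), its residual has $\mathcal S(\rho)\preceq33G\delta^2\Sigma^+$. The claim follows from $\mathrm{Solve}_q(z)=A^{-1}z'+A^{-1}(z''+\rho)$. ∎

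### Proof of Lemma 3

We return to the original coordinates. Starting from $\Sigma_0=I$, we construct for $t=1,\dots,\ell$ a covariance $\Sigma_t\succeq I$ with $\mathrm{tr}\,\Sigma_t\le2n$, together with a $t\sqrt{33G}\,\delta$-sampler for it. For large $c_2$, this accuracy never exceeds $\theta_0$.

At stage $t$, Lemma 5 gives $v_i\in[(\Sigma_{t-1})_{ii},2c_0(\Sigma_{t-1})_{ii}]$. Apply Lemma 6 to these weights and call the result $W^{(t)}$. Set
$$W_t^{-1}=\frac1\ell\sum_{j\le t}(W^{(j)})^{-1},\qquad A_t=I+\tau W_t^{-1}H .$$
Then $W_t$ is available and nonincreasing in $t$, and $H\preceq W_t\preceq\ell W^{(t)}$.

In the coordinates scaled by $W_t^{1/2}$, the covariance $\Sigma_{t-1}$ is at least $I/\kappa$. For large $c_1$, its trace there is
$$\mathrm{tr}(W_t\Sigma_{t-1})\le C\ell^2n\le\frac{\tau n}{8\kappa}.$$
Lemma 9 provides $X_t$. Multiply the resulting sampler by $4$ and add independent $\mathcal N(0,I)$ noise. This gives the required sampler for
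$$\Sigma_t=I+16A_t^{-1}(\Sigma_{t-1}+X_t)A_t^{-T}.\tag{10}$$
Since $\lambda/(1+\tau\lambda)^2\le1/(4\tau)$, every $z$ satisfies
$$\|A_t^{-1}z\|^2\le\kappa\|A_t^{-1}z\|_H^2\le\frac{\kappa}{4\tau}\|z\|_{W_t}^2 .$$
Hence $\mathrm{tr}\,\Sigma_t\le n+(8\kappa/\tau)\,\mathrm{tr}(W_t\Sigma_{t-1})\le2n$, which completes the induction.

Let $\Pi=A_\ell^{-1}\cdots A_1^{-1}$. By (10), $16^\ell\,\Pi\Pi^T\preceq\Sigma_\ell$, so $\|\Pi\|_H^2\le2n\kappa16^{-\ell}\le4^{-\ell}$. In the inner product $x^THy$, the $A_t^{-1}$ are self-adjoint, positive and nonincreasing. Lemma 4 gives $\|A_\ell^{-1}\|_H\le1/2$. All eigenvalues of $W_\ell^{-1}H$ are therefore at least $1/\tau$, and we take $W=W_\ell$.

A sample at stage $t$ takes $t$ calls of $\mathrm{Solve}_q$. The whole construction thus uses $\tilde{\mathcal O}(1)$ such calls and $\tilde{\mathcal O}(1)$ further fine products. ∎

### Proof of Theorem 1

Condition on a successful setup, and let $g_k=W^{-1}H(x_k-x^\star)$. By Lemma 3,
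$$\|g_k\|_W^2\le\|x_k-x^\star\|^2\le\kappa\tau\|g_k\|_W^2.\tag{11}$$

*Reading the gradient.* Let $b=M(x_k-x^\star)$, so that $|b_i|\le2R(x_k)$. Draw $U\sim\mathcal U(1,2)$ and set $t_j=1.1^jU\eta R(x_k)$ for $0\le j\le\lceil\log_{1.1}(2/\eta)\rceil$. The $\tilde{\mathcal O}(1)$ queries $x_k\mp t_ju_a$ compare every $b_i$ with every $\pm t_j$.

Round $b_i$ toward zero to a value $\hat b_i\in\{0,\pm t_j\}$, and put $\hat g_k=W^{-1}D\hat b$. Then $|\hat b_i-b_i|\le\max\{|b_i|/10,\,2\eta R(x_k)\}$. By (4), (11) and the choice of $\eta$,
$$\|\hat g_k\|_W\le\|g_k\|_W,\qquad\|\hat g_k-g_k\|_W\le\tfrac15\|g_k\|_W .$$

*Update.* Apply Lemma 7 with $\hat\tau=10\tau$, $\gamma=1/10$ and input $\hat g_k$. Call its output $p_k$ and its residual $\rho$, and set
$$x_{k+1}=x_k-10\tau p_k.\tag{12}$$
Then
$$g_{k+1}=g_k-P(\hat g_k+\rho)=A^{-1}g_k+P(g_k-\hat g_k)-P\rho .$$
Lemma 3 gives $\|A^{-1}\|_W\le1/11$. Since $\frac1{11}+\frac15+\frac1{10}<\frac12$, the conditional expectation of $\|g_{k+1}\|_W^2$ is at most $\|g_k\|_W^2/4$. By (11),
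$$\mathbb E\|x_k-x^\star\|^2\le\kappa\tau4^{-k}\|x_0-x^\star\|^2.\tag{13}$$
Assumptions 1 and 2 now give $\mathbb E[f(x_k)-f^\star]\le\kappa^2\tau4^{-k}\varepsilon_0$.

Take $k=\mathcal O(\ell+\log(\varepsilon_0/\varepsilon))$, so that the last bound is at most $\varepsilon/100$. Each iteration takes $\tilde{\mathcal O}(\sqrt\kappa)$ expected messages. The setup fails with probability at most $0.02$. By Markov's inequality, the accuracy and the message bound each fail with probability at most $0.01$. ∎

### Proof of Theorem 2

Let $\bar x_0$ be the point reached after the $T_0$ initial steps. Consider a *model run* from $\bar x_0$. It uses the true radii $R(\cdot)$ and the same random numbers as the actual run, but at each query $z$ it receives the signs of $H(z-x^\star)$. The proof of Theorem 1 uses the radii only through (4). Therefore (13) and its consequences hold for the model run, with total failure probability at most $0.04$.

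The two runs coincide until a sign that the method uses differs. By Assumption 3, a difference at entry $i$ of query $z$ requires
$$|(H(z-x^\star))_i|\le(L_2/L)\|z-x^\star\|^2.\tag{14}$$
Let $R$ be the radius at the current iterate. The model run makes three kinds of queries.

1. In the calibration, $(H(z-x^\star))_i$ is Gaussian with standard deviation at least $R/\kappa$. On the event of Lemma 1, $\|z-x^\star\|\le\Lambda^CR$.
2. In a rounding, condition on the past and on $\xi$. Whatever the value of $U$, the queries come from a fixed list of at most $\Lambda^C(1+\|\xi\|)$ pairs $(j,a)$, and each lies within $\Lambda^C(1+\|\xi\|)R$ of $x^\star$. For $a=a(i)$, the quantity $(H(z-x^\star))_i$ is uniform on an interval of length $2mRd_i\ge R/\kappa$.
3. In a gradient reading, $\|z-x^\star\|\le\Lambda^CR$. For $a=a(i)$, the quantity $(H(z-x^\star))_i$ is uniform on an interval of length at least $\eta R/(2\kappa)$.

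The setup and each iteration contain at most $\Lambda^C$ roundings. Take a union bound and use $\mathbb E(1+\|\xi\|)^3\le\Lambda^C$. In the setup or in any one iteration, (14) then occurs for a used entry with probability at most $\Lambda^CL_2R/L$. Summing over the iterations with (4) and (13), the probability that the model setup succeeds and the runs ever differ is at most
$$\Lambda^C(L_2/L)\|\bar x_0-x^\star\| .$$

By (2), $\|\bar x_0-x^\star\|^2\le\kappa\,(1-\alpha^2/(2\beta\kappa))^{T_0}R(x_0)^2$. The master can thus choose $T_0$ of the stated order so that this probability is at most $0.01$. Since $f(\bar x_0)-f^\star\le\varepsilon_0$, the theorem follows. ∎
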